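# A Simpler Proof of the Hardness of Protecting Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Misra, Nath and Shakya showed that defending an election against the deletion of voter groups is NP-complete for every scoring rule, even with three candidates and an unlimited attacker. Vote counts are in binary, and membership in NP presumes that scores can be compared in polynomial time. We give a short, self-contained proof. Its reduction does not depend on the score vector, works unchanged for the Condorcet rule, and also shows that the attacker's problem is coNP-hard. One further construction yields their parameterized lower bounds. It strengthens two of them: with an unbounded number of candidates, defense is NP-hard against an attack budget of 2, and attack is NP-hard against a defense budget of 1. For the Condorcet rule we prove their upper bounds when the original election has a Condorcet winner. We show that this restriction cannot be dropped unless NP = coNP.

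## 1 Introduction

In election control, an outside agent tries to change the result by tampering with the structure of an election, for example by making the ballots of some polling stations disappear. Bartholdi et al. [1] proposed computational hardness as an obstacle to such an agent. Yin et al. [13] added a defender, who protects at most $k_d$ groups of voters before an attacker deletes at most $k_a$ of the others. They showed that finding a successful defense is NP-hard for the plurality rule.

Dey et al. [6] studied this OPTIMAL DEFENSE problem for all scoring rules and the Condorcet rule. They also introduced OPTIMAL ATTACK, in which the attacker moves first. Our main subject is their theorem that OPTIMAL DEFENSE is NP-complete for every scoring rule with only three candidates [6, Theorem 9]. In a related model, where the defender recounts districts, Elkind et al. [7] proved three-candidate hardness for plurality, and Gowda et al. [9] proved parameterized lower bounds.

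| Parameter | OPTIMAL DEFENSE | OPTIMAL ATTACK |
|---|---|---|
| $m$ (candidates) | NP-hard for $m=3$, and in NP† [Theorem 6] | coNP-hard for $m=3$ [Theorem 6] |
| $k_d$ | W[2]-hard [Theorem 10] | NP-hard for $k_d=1$ [Theorem 11] |
| $k_a$ | NP-hard for $k_a=2$ [Theorem 10] | W[1]-hard [Theorem 11] |
| $(k_a,k_d)$ | time $O^*(k_a^{k_d})$† [Theorem 13] | W[1]-hard [Theorem 11] |

*Table 1. Results for every scoring rule and the Condorcet rule, with vote counts in binary. The bounds marked † need efficiently comparable scores or, for the Condorcet rule, an original Condorcet winner.*

**Contribution:** The proof in [6] normalizes the score vector and imports a lemma that moves one point between two candidates. Each such move also changes their standing against the third candidate, so the reduction needs a divisibility assumption and a balancing group assembled from three gadgets. The Condorcet rule gets a separate reduction, and the proof of membership in NP is deferred.

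We build elections out of *tickets*. With three candidates, a ticket for $x$ is the pair of votes $x\succ y\succ z$ and $x\succ z\succ y$. Under all the rules considered here, a candidate is the unique winner exactly when it holds more tickets than anyone else. The reduction then becomes a table with two rows, and its correctness comes down to one double inequality. It proves the hardness claims of [6, Theorems 9 and 11, Corollaries 10 and 12] at once. We also supply the membership proof.

Tickets shorten the parameterized results as well. In all, two kinds of election replace the eight constructions of [6].

We depart from the statements of [6] on one point. For the Condorcet rule, that paper asserts membership in NP and the time bound $O^*(k_a^{k_d})$ without assuming an original Condorcet winner. We do not prove these unrestricted claims. By Proposition 7, they would imply NP = coNP and P = NP, respectively.

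Several ideas come from earlier work.

- From [6] we keep the plan of trapping a subset sum between two rivals with one balancing group, the budgets in the CLIQUE reduction, and the search tree.
- Padding a SUBSET SUM instance with groups that represent zero appears in [7, Theorem 3.3]. The link to HITTING SET is due to [13].
- Cancellation by reversed orders goes back to McGarvey [11], and cancellation by cyclic shifts is standard (see [3]).
- Saari [12] studied profiles on which positional and pairwise methods agree. Symmetrizing the positions below the top also underlies the plurality-shuffling axiom of Berker et al. [2].

## 2 Preliminaries

There are $m\ge2$ candidates. A *vote* is a linear order on them, and a *profile* is a multiset of votes. We write $[n]=\{1,\dots,n\}$.

**Scoring Rule:** For each $m$, the rule specifies real numbers $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. Each vote gives $\alpha_j$ points to its $j$th candidate, and the candidates with the most points win. The *lead* $\ell(x,y)$ is the score of $x$ minus the score of $y$.

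**Condorcet Voting Rule:** Here the *lead* $\ell(x,y)$ is the number of votes with $x\succ y$ minus the number with $y\succ x$. A candidate whose leads over all others are positive is the *Condorcet winner* and wins alone. If there is none, all candidates win.

In both cases leads add up over the votes, and $c$ is the unique winner if and only if $\ell(c,x)>0$ for all $x\ne c$.

An instance of either problem below consists of profiles $G_i$, called *voter groups*, and budgets $k_a,k_d$. An *attack* is a set $A$ of at most $k_a$ group indices, and a *defense* is a set $D$ of at most $k_d$ group indices. We say that $A$ *beats* $D$ if removing the groups indexed by $A\setminus D$ changes the set of winners.

**Definition 1 (OPTIMAL DEFENSE).** Is there a defense that no attack beats?

**Definition 2 (OPTIMAL ATTACK).** Is there an attack that beats every defense?

**Encoding of the Input Instance:** As in [6], a group is given by its distinct votes and their multiplicities in binary. A scoring rule has *efficiently comparable scores* if the sign of an integer combination of $\alpha_1,\dots,\alpha_m$ can be found in polynomial time. This covers rational vectors computable in time polynomial in $m$. Upper bounds need some such convention, since for noncomputable $\lambda$ even the winners under $(1,\lambda,0)$ cannot be computed. Our lower bounds hold for arbitrary real vectors.

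**Parameterized complexity:** We use the standard notions of [4], and $O^*$ hides factors polynomial in the input size. A problem that is NP-hard for a fixed value of its parameter is also W[2]-hard. Indeed, the W[2]-complete problem HITTING SET lies in NP, so it reduces to the instances with that value.

## 3 Classical Complexity Results

We reduce from the following NP-complete problem [8]. We write $w(I)=\sum_{i\in I}w_i$.

**Definition 3 (SUBSET SUM).** Given positive integers $w_1,\dots,w_n,M$ in binary, is there a set $I\subseteq[n]$ with $w(I)=M$?

For each candidate $x$, fix an order of the other candidates. A *ticket for $x$* is the set of votes that rank $x$ first and continue with a cyclic shift of this order or of its reverse. Its size $q\le 2(m-1)$ depends only on $m$. In this section we need only $m=3$, where a ticket consists of the two votes with $x$ on top.

**Lemma 4.** *Let a profile consist of $t_x$ tickets for each candidate $x$. Under every scoring rule and the Condorcet rule, $c$ is the unique winner if and only if $t_c>t_x$ for all $x\ne c$.*

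*Proof.* In a ticket for $x$, every other candidate occupies each of the positions $2,\dots,m$ equally often, because of the shifts. Any two of them appear in either order equally often, because of the reversals. So the leads among them are zero. The lead of $x$ over each of them is a positive number $\delta$ that does not depend on $x$. It is $q\bigl(\alpha_1-\frac{\alpha_2+\dots+\alpha_m}{m-1}\bigr)$ for a scoring rule and $q$ for the Condorcet rule. Summing over all tickets gives $\ell(c,x)=\delta(t_c-t_x)$. ∎

Membership in NP rests on a greedy test, which extends the polynomial-time plurality attack of Yin et al. [13].

**Lemma 5.** *Consider a scoring rule with efficiently comparable scores, or the Condorcet rule on an election with a Condorcet winner. Given a defense $D$, we can find in polynomial time an attack that is disjoint from $D$ and beats it, or conclude that no attack beats $D$.*

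*Proof.* Let $c$ be an original winner. The set of winners is preserved exactly when every lead $\ell(c,x)$ keeps its sign, positive or zero. Fix $x$ and sort the unprotected groups by their contribution to this lead. The attacker minimizes the lead by removing the $k_a$ largest positive contributions, or all of them if there are fewer. Removing the most negative contributions likewise maximizes it. If any attack changes the sign, one of these two does. So it suffices to test $2(m-1)$ attacks. ∎

We now prove the main theorem.

**Theorem 6.** *For every scoring rule and the Condorcet rule, OPTIMAL DEFENSE is NP-hard and OPTIMAL ATTACK is coNP-hard, even with three candidates and $k_a$ equal to the number of groups. OPTIMAL DEFENSE is in NP, and hence NP-complete, for every scoring rule with efficiently comparable scores, and for the Condorcet rule on elections with a Condorcet winner.*

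*Proof.* Membership follows from Lemma 5, with the defense as the certificate.

For hardness, take a SUBSET SUM instance and put $W=w([n])$. We may assume $M<W$, as the instance is trivial otherwise. Append $w_{n+1}=\dots=w_{2n}=0$. The question is now whether some $I\subseteq[2n]$ has $|I|=n$ and $w(I)=M$. Call such a set a *solution*.

Set $k_d=n$ and $k_a=2n+1$, and form groups with the following numbers of tickets.

| | for $c$ | for $a$ | for $b$ |
|---|---|---|---|
| $G_i$, $i\in[2n]$ | $W$ | $W-w_i$ | $w_i$ |
| $G_0$ | $1$ | $M$ | $nW-M$ |

For $I\subseteq[2n]$, let $P_I$ consist of $G_0$ and the groups $G_i$ with $i\in I$. In $P_I$, the candidates $c$, $a$ and $b$ hold $|I|W+1$, $\;|I|W-w(I)+M$ and $w(I)+nW-M$ tickets, respectively. By Lemma 4, $c$ is the unique winner of $P_I$ if and only if

$$M\;\le\;w(I)\;\le\;M+(|I|-n)W. \tag{1}$$

This holds for $I=[2n]$, so $c$ is the unique original winner. For $|I|\le n$, it holds exactly when $I$ is a solution.

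*If a solution $I$ exists, no attack beats the defense $I$.* The surviving profile arises from $P_I$ by adding some groups $G_i$ with $i\ge1$ and perhaps removing $G_0$. No candidate has more tickets than $c$ in such a $G_i$, and none has fewer than $c$ in $G_0$. So $c$ remains the unique winner.

*If no solution exists, the attack $[2n]$ beats every defense $D$.* The surviving profile is $P_I$ for $I=D\setminus\{0\}$. Since $|I|\le n$, condition (1) fails.

Thus the SUBSET SUM instance has the same answer as OPTIMAL DEFENSE and the opposite answer to OPTIMAL ATTACK. ∎

The next proposition is not needed for any other proof. It explains the restriction on the Condorcet rule. Hillebrand et al. [10, Theorem B.2] found a similar obstacle for the margin of victory in elections without a Condorcet winner.

**Proposition 7.** *For the Condorcet rule on elections without a Condorcet winner, OPTIMAL DEFENSE is coNP-hard, even with three candidates and $k_d=0$.*

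*Proof.* The two votes $c\succ a\succ b$ and $b\succ c\succ a$ give $\ell(c,a)=2$ and $\ell(c,b)=\ell(a,b)=0$. We may reverse both votes, exchange $a$ with $b$, and take copies. This yields, for any integers $s,t$, a group $H(s,t)$ with $\ell(c,a)=2s$, $\ell(c,b)=2t$ and $\ell(a,b)=0$.

Given a SUBSET SUM instance with $M<w([n])$, take $G_0=H(1-M,1+M)$ and $G_i=H(w_i,-w_i)$ for $i\in[n]$. Set $k_a=n+1$ and $k_d=0$.

Since $a$ and $b$ always tie, only $c$ can be a Condorcet winner. If $G_0$ is removed, the two leads of $c$ sum to zero, so it is not one. If the survivors are $G_0$ and the groups indexed by $I\subseteq[n]$, both leads are positive exactly when $M-1<w(I)<M+1$. Hence the original election has no Condorcet winner, and an attack can create one if and only if some $I$ has $w(I)=M$. ∎

## 4 W-Hardness Results

Throughout this section the number of candidates is unbounded.

**Definition 8 (HITTING SET, CLIQUE).** Given a family $\mathcal S$ of subsets of a finite set $U$ and an integer $k\le|U|$, HITTING SET asks for a set of at most $k$ elements that meets every member of $\mathcal S$. Given a graph and an integer $k$, CLIQUE asks for $k$ pairwise adjacent vertices.

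Parameterized by $k$, these problems are W[2]-complete and W[1]-complete, respectively [4]. HITTING SET is NP-complete even for sets of size two, where it is VERTEX COVER [8]. We may assume that families and their members are nonempty.

All the results of this section use the following election.

**Lemma 9.** *From $(U,\mathcal S)$ we can build groups $G_u$, $u\in U$, in polynomial time with the following property. Under every scoring rule and the Condorcet rule, $A$ beats $D$ if and only if $S\subseteq A\setminus D$ for some $S\in\mathcal S$.*

*Proof.* Take a candidate $c$ and a candidate $x_S$ for each $S\in\mathcal S$. Let $G_u$ hold one ticket for $c$ and one for each $x_S$ with $u\notin S$. After the groups indexed by $R\subseteq U$ are removed, $c$ has exactly $|S\setminus R|$ more tickets than $x_S$. By Lemma 4, $c$ is the unique original winner, and it remains so exactly when $R$ contains no member of $\mathcal S$. ∎

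**Theorem 10.** *For every scoring rule and the Condorcet rule, OPTIMAL DEFENSE is W[2]-hard parameterized by $k_d$. It is NP-hard for $k_a=2$, and hence W[2]-hard parameterized by $k_a$.*

*Proof.* Apply Lemma 9 with $k_d=k$ and $k_a\ge\max_{S\in\mathcal S}|S|$. A defense is unbeaten if and only if it meets every member of $\mathcal S$. For VERTEX COVER instances we can take $k_a=2$. ∎

**Theorem 11.** *For every scoring rule and the Condorcet rule, OPTIMAL ATTACK is W[1]-hard parameterized by $(k_a,k_d)$. It is NP-hard for $k_d=1$, and hence W[2]-hard parameterized by $k_d$.*

*Proof.* Given a CLIQUE instance with $k\ge2$, apply Lemma 9 to its vertices and edges, with $k_a=k$ and $k_d=k-2$. If $|A|<k$, the defender can reduce $A\setminus D$ to at most one vertex. If $|A|=k$, the defender can reduce it to any two vertices of $A$, but to no fewer. So $A$ beats every defense exactly when it is a clique of size $k$.

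For the second claim, take a HITTING SET instance with sets $T_1,\dots,T_t\subseteq V$ and bound $k$. Let $U$ be the disjoint union of $V$ and $\{0,1,\dots,t\}$. Let $\mathcal S$ consist of $[t]$ and the sets

$$S_v=\{0,v\}\cup\{j\in[t]:v\notin T_j\},\qquad v\in V.$$

Set $k_a=t+1+k$ and $k_d=1$. By Lemma 9, $A$ beats every defense if and only if, for each $u\in U$, some member of $\mathcal S$ lies inside $A$ and avoids $u$.

If $H$ is a hitting set of size at most $k$, then $A=\{0,\dots,t\}\cup H$ has this property. For $u=j\in[t]$, use $S_v$ with $v\in H\cap T_j$. For every other $u$, use $[t]$.

Conversely, suppose an attack $A$ has the property. Taking $u=0$ forces $[t]\subseteq A$. Taking $u=j\in[t]$ forces $\{0,v\}\subseteq A$ for some $v\in T_j$. So $A\cap V$ is a hitting set of size at most $k_a-(t+1)=k$. ∎

**Corollary 12.** *For every scoring rule and the Condorcet rule, neither problem has a polynomial kernel in $(k_a,k_d)$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

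*Proof.* Dell and van Melkebeek [5] proved the following for all $d\ge2$ and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, HITTING SET with sets of size $d$ has no polynomial-time reduction, to any language, with outputs of $O(|U|^{d-\varepsilon})$ bits.

Apply Lemma 9 with $k_a=|U|$ and $k_d=k\le|U|$. Then OPTIMAL DEFENSE has the same answer as HITTING SET. OPTIMAL ATTACK has the opposite answer, since attacking all of $U$ is optimal. A polynomial kernel for either problem would therefore give outputs of $O(|U|^e)$ bits, with $e$ independent of $d$. Now take $d>e$. ∎

## 5 The FPT Algorithm

For completeness we include the search tree of [6], with Lemma 5 as its subroutine.

**Theorem 13.** *For $k_a\ge1$, OPTIMAL DEFENSE can be solved in time $O^*(k_a^{k_d})$ for every scoring rule with efficiently comparable scores, and for the Condorcet rule on elections with a Condorcet winner.*

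*Proof.* Start with $D=\emptyset$ and run the test of Lemma 5. If no attack beats $D$, accept. Otherwise we obtain a set $A$ of at most $k_a$ groups, disjoint from $D$, whose removal changes the winners. Every successful defense must meet $A$. If $|D|=k_d$, abandon this branch. If not, recurse on $D\cup\{i\}$ for each $i\in A$. The tree has at most $k_a^{k_d}$ leaves, and each path from the root takes polynomial time. ∎

For $k_d=0$ this running time is polynomial. By Proposition 7, the theorem therefore extends to all elections under the Condorcet rule only if P = NP.

## 6 Conclusion

On profiles made of tickets, every scoring rule and the Condorcet rule recognize a unique winner exactly as plurality does. The three-candidate hardness theorem of Dey et al. then follows from counting tickets, and their parameterized lower bounds follow from one election attached to a set system. For the Condorcet rule on unrestricted elections, OPTIMAL DEFENSE is both NP-hard and coNP-hard. We leave open whether it is $\Sigma_2^p$-complete.
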